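# Phase transitions in the label balance for learning smooth boundaries via pairwise binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition with smooth boundaries can be learned from pairs labeled as similar or dissimilar, where a dissimilar pair consists of two independent draws. The known convergence rate for this problem deteriorates with the Tsybakov noise exponent, as in ordinary classification. We show that whether the noise exponent matters is decided by the ratio λ of dissimilar to similar pairs. Let $a_1,a_2$ be the masses of the two smallest cells. If $1\le\lambda\le1/(a_1+a_2)$, the minimax rate is the classical noise-dependent rate. On both sides of this interval it is the rate of noiseless boundary estimation, for every noise exponent. For two cells, only exactly balanced labels give the slow rate. We also determine the crossover between the phases, apart from a shrinking window at large noise exponents, in which the crossover formula can fail. In both fast phases, hinge-loss minimization over deep ReLU networks is optimal up to a logarithmic factor and needs no localization.

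## 1 Introduction

Let $\mathcal X=[0,1]^K$, and let $\{\mathcal K_i\}_{i=1}^d$ be an unknown partition of $\mathcal X$ with piecewise $\alpha$-Hölder boundaries. In supervised learning, the difficulty of estimating such sets is described by two numbers: the complexity $\zeta=(K-1)/\alpha$ and the exponent $\tau\ge1$ of the noise condition. The classical rate for the mass of the misclassified region is $n^{-1/(2\tau-1+\zeta)}$ (Mammen and Tsybakov, 1999; Tsybakov, 2004). It equals the noiseless rate $n^{-1/(1+\zeta)}$ only when $\tau=1$.

Waida and Kanamori (2025), henceforth WK, study the problem when the data are i.i.d. triples $(X_k,X_k',Y_k)\in\mathcal X^2\times\{\pm1\}$, $k=1,\dots,n$. Following Tsai et al. (2020), the density of a triple is

$$p(x,x',1)=\pi\,q(x,x'),\qquad p(x,x',-1)=(1-\pi)\,p(x)p(x'),\tag{1}$$

where $q$ is a symmetric density with marginal $p$. The Bayes classifier is assumed to call two points similar exactly when they share a cell, and the noise condition is imposed on pairs.

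WK obtain the rate $n^{-1/(2\tau-1+\tau\zeta)}$, up to logarithms, for a network estimator restricted to a neighborhood of the true partition. They also prove a lower bound for $\tau=1$ by a construction with $\pi=1/2$. In their analysis $\pi$ affects only constants. However, (1) forces $X$ to be independent of $Y$, so $\pi$ constrains the similarities of every individual point. This suggests the following question.

**Question 1.1.** Does the frequency of similar pairs affect the rate at which the boundaries can be learned? For which frequencies does the noise exponent matter?

**Problem setting.** We fix the ratio $\lambda=(1-\pi)/\pi$ and the cell masses $a_1\le\dots\le a_d$. We then take the worst case over the remaining features of the distribution, with the density ratio $q(x,x')/(p(x)p(x'))$ bounded. Our estimators know neither $\lambda$ nor the masses. Pairs do not reveal the order of the cells (WK, Example 4.7), so the $L^2$-risk is measured up to a permutation.

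**Outline of the main results.** There are two transition points, which coincide when $d=2$.

**Theorem 1.2** (Informal, see Theorem 3.5 and Corollary 3.6). *For all $\alpha>0$ and $\tau\ge1$, the minimax risk is of order*

$$\begin{cases}n^{-1/(1+\zeta)}&\text{if }\lambda<1,\\ n^{-1/(2\tau-1+\zeta)}&\text{if }1\le\lambda\le1/(a_1+a_2),\\ n^{-1/(1+\zeta)}&\text{if }\lambda>1/(a_1+a_2).\end{cases}$$

In particular, the noise exponent disappears whenever $\pi>1/2$ or $\pi<1/d$, whatever the masses are. A single estimator attains all three rates without logarithmic factors. In the fast phases, the hinge-loss estimator of WK attains $n^{-1/(1+\zeta)}\log^3n$ when it is run over the whole network class (Theorem 3.7).

**Remark 1.3.** The ratio $\lambda$ belongs to the model and is not a tuning parameter. Discarding dissimilar pairs can change the Bayes classifier, and with it the target.

**Proof method.** The density ratio is a doubly stochastic kernel, and the cells are the blocks of its level set at height $\lambda$. A point is hard to assign between two cells only if its row of the kernel is close to $\lambda$ on both. The row sum rules this out unless $1\le\lambda\le1/(a_1+a_2)$. Outside that interval every point has a margin, even when many pairs have almost none. The noise condition is then needed only to find the partition up to a small constant error. Inside the interval, we construct kernels with nearly ambiguous rows.

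**Organization of the paper.** Sections 2 and 3 give the definitions and the main results, and Section 4 explains the proofs. Section 5 examines the scope of the results. Section 6 compares them with earlier work, and Section 7 concludes. Appendix A contains the remaining proofs.

## 2 Preliminaries

### 2.1 Notation

Throughout, $K,d\ge2$, $[d]=\{1,\dots,d\}$, and $\mu$ is the Lebesgue measure. For a distribution $P$ of the form (1), let $P_X$ be the common law of $X$ and $X'$. Let $P_{X,X'}$ be their joint law, and put $\nu=P_X\otimes P_X$. Define

$$r(x,x')=\frac{q(x,x')}{p(x)p(x')},\qquad \eta(x,x')=P(Y=1\mid x,x').$$

Then

$$2\eta-1=\frac{r-\lambda}{r+\lambda},\qquad \int r(x,x')\,P_X(dx')=1\quad\text{for almost every }x.\tag{2}$$

The evidence carried by a set $S$ of pairs is measured by

$$W(S)=\int_S|2\eta-1|\,dP_{X,X'}=\pi\int_S|r-\lambda|\,d\nu .$$

Let $\Delta\subset\mathbb R^d$ be the probability simplex, with vertices $e_1,\dots,e_d$, and let $\|\cdot\|$ be the Euclidean norm. For a measurable $g:\mathcal X\to\Delta$, put

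$$D_g(x,x')=\tfrac12\|g(x)-g(x')\|^2\in[0,1].$$

We identify a labeling $z:\mathcal X\to[d]$ with the map $x\mapsto e_{z(x)}$. Thus $D_z(x,x')=\mathbf 1\{z(x)\ne z(x')\}$.

### 2.2 Noise Condition and Smooth Boundaries

**Definition 2.1.** Let $\tau,\theta\ge1$. For $\tau>1$, the *noise condition* is

$$P_{X,X'}(|2\eta-1|\le t)\le\theta\,t^{1/(\tau-1)}\quad\text{for all }t\in(0,1].$$

For $\tau=1$, it is the requirement that $|2\eta-1|\ge1/\theta$ almost surely.

We use the partitions of Imaizumi and Fukumizu (2022), as in WK. Fix $\alpha>0$, $R\ge1$ and an integer $E\ge d-1$. Let $\mathcal C_R^\alpha$ be the $\alpha$-Hölder ball of radius $R$ on $[0,1]^{K-1}$, and let $x_{\setminus j}$ be $x$ with its $j$th coordinate removed.

**Definition 2.2.** The class $\mathcal Z$ consists of the labelings

$$z(x)=\Phi\big(\mathbf 1\{x_{j_1}\ge h_1(x_{\setminus j_1})\},\dots,\mathbf 1\{x_{j_E}\ge h_E(x_{\setminus j_E})\}\big),$$

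where $\Phi:\{0,1\}^E\to[d]$, $j_l\in[K]$ and $h_l\in\mathcal C_R^\alpha$.

### 2.3 Learning Models Using Deep ReLU Networks

In barycentric coordinates, the hinge loss of WK (Definition 4.2) is

$$\ell_g(x,x',y)=\max\{0,\,1-y(1-2D_g(x,x'))\}=1-y+2yD_g(x,x').$$

We need two known facts about networks. Put $\varepsilon_n=n^{-1/(1+\zeta)}$.

**Lemma 2.3** (WK, Proposition B.23 and Lemmas B.25–B.26). *For each $n\ge2$ there is a class $\mathcal G_n$ of $\Delta$-valued ReLU networks with softmax output, depth $O(\log n)$ and $O(\varepsilon_n^{-\zeta}\log n)$ nonzero weights, with the following properties.*

1. *For every $z\in\mathcal Z$, some $g\in\mathcal G_n$ satisfies $\max_i\|g_i-\mathbf 1\{z=i\}\|_{L^1(\mu)}\le\varepsilon_n$.*
2. *The class $\{\ell_g:g\in\mathcal G_n\}$ has a $1/n$-net in the supremum norm of log-cardinality $O(\varepsilon_n^{-\zeta}\log^3n)$.*

These facts build on Petersen and Voigtlaender (2018), Bos and Schmidt-Hieber (2022), and Nakada and Imaizumi (2020). WK state the first for the partition of a distribution in their class; its proof uses only that the partition lies in $\mathcal Z$.

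## 3 Formalization and Main Results

### 3.1 Problem Setting

**Definition 3.1.** Let $\lambda>0$, and let $a$ be a probability vector with $0<a_1\le\dots\le a_d$. The class $\mathcal P(\lambda,a)$ consists of the distributions satisfying the following conditions.

- **(A1)** $P$ has the form (1), with $p>0$ and $(1-\pi)/\pi=\lambda$.
- **(A2)** The noise condition holds with parameters $\tau$ and $\theta$.
- **(A3)** $p\le\theta$ and $r\le\theta$.
- **(A4)** There is $z^*\in\mathcal Z$ whose cells $\mathcal K_i=\{z^*=i\}$ satisfy $P_X(\mathcal K_i)=a_i$ and $\{\eta\ge1/2\}=\bigcup_i\mathcal K_i\times\mathcal K_i$.

**Remark 3.2.** (i) WK bound $q$ instead of $r$, and they assume that $p$ is continuous and positive. Each of their distributions therefore satisfies (A3) for some $\theta$. Proposition 5.3 shows that the transition points are unchanged if only $q$ is bounded uniformly.

(ii) By (A2) and (A4), $r>\lambda$ almost everywhere on $\mathcal K_d\times\mathcal K_d$. By (2), the class is therefore empty unless $\lambda a_d<1$.

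In view of (ii), we state uniform results over the sets

$$\Lambda_\kappa=\{(\lambda,a):\ a_1\ge\kappa,\ \ \kappa\le\lambda\le(1-\kappa)/a_d\},\qquad 0<\kappa\le1/d.$$

Every pair $(\lambda,a)$ with $\lambda a_d<1$ lies in one of them. On $\Lambda_\kappa$ we have $\lambda\le d$, $\pi\ge1/(d+1)$ and $1-\pi\ge\kappa/2$. Positive constants $c$ and $C$ may change from line to line. They depend only on $(\alpha,K,R,E,d,\tau,\theta,\kappa)$.

**Definition 3.3.** The loss of $g:\mathcal X\to\Delta$ and the minimax risk are

$$\mathcal L(g)=\min_\sigma\int\|g(x)-e_{\sigma(z^*(x))}\|^2\,P_X(dx),\qquad \mathcal M_n(\lambda,a)=\inf_{\hat g}\sup_{P\in\mathcal P(\lambda,a)}\mathbb E\,\mathcal L(\hat g),$$

where $\sigma$ ranges over the permutations of $[d]$.

For a labeling $z$ we have $\mathcal L(z)=2\operatorname{dist}(z)$, where $\operatorname{dist}(z)=\min_\sigma P_X(z\ne\sigma\circ z^*)$.

### 3.2 Key Notions

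**Definition 3.4.** The *balance gap* is

$$\gamma=\gamma(\lambda,a)=\max\{0,\ 1-\lambda,\ \lambda(a_1+a_2)-1\}.$$

We also define

$$\delta_n=n^{-\frac1{2\tau-1+\zeta}},\qquad \psi_n(\gamma)=\min\Big\{\delta_n,\ (n\gamma^2)^{-\frac1{1+\zeta}}\Big\},\qquad\psi_n(0)=\delta_n.$$

On $\Lambda_\kappa$ we have $\gamma\le1$, and hence $\psi_n(\gamma)\ge1/n$. The minimum equals $\delta_n$ exactly when $\gamma\le\delta_n^{\tau-1}$.

### 3.3 Main Theorems

**Theorem 3.5.** *Let $n\ge2$ and $(\lambda,a)\in\Lambda_\kappa$.*

*(i) There is an estimator $\hat z$, depending only on the data and on $\mathcal Z$, such that $\mathbb E\,\mathcal L(\hat z)\le C\delta_n$ for all $P\in\mathcal P(\lambda,a)$. It also satisfies*

$$\sup_{P\in\mathcal P(\lambda,a)}\mathbb E\,\mathcal L(\hat z)\le C\,\psi_n(\gamma),$$

*except possibly when both $\tau>2$ and $\delta_n^{\tau-1}<\gamma<C\delta_n$.*

*(ii) There is $\theta_0=\theta_0(\kappa,\tau)$ such that, if $\theta\ge\theta_0$,*

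$$\mathcal M_n(\lambda,a)\ge c\,\psi_n(\gamma).$$

For $\tau\le2$, the theorem gives $\mathcal M_n(\lambda,a)\asymp\psi_n(\gamma)$ uniformly in $n$, $\lambda$ and $a$. The exceptional window shrinks to zero and never contains $\gamma=0$. For fixed parameters, the answer is therefore complete for every $\tau$.

**Corollary 3.6.** *Fix $(\lambda,a)\in\Lambda_\kappa$, $\tau\ge1$ and $\theta\ge\theta_0$. As $n\to\infty$,*

$$\mathcal M_n(\lambda,a)\asymp\begin{cases}n^{-\frac{\alpha}{(2\tau-1)\alpha+K-1}}&\text{if }\ \dfrac{a_1+a_2}{1+a_1+a_2}\le\pi\le\dfrac12,\\[2mm] n^{-\frac{\alpha}{\alpha+K-1}}&\text{otherwise.}\end{cases}$$

*Given $\pi$, the first case occurs for some mass vector with $\lambda a_d<1$ if and only if $\pi=1/2$ or $1/d<\pi<1/2$.*

*Proof.* The first case is the condition $\gamma=0$, so the rates follow from Theorem 3.5. For $d=2$, this condition means $\lambda=1$. For $d\ge3$, it implies

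$$1\le\lambda=\lambda(a_1+a_2)+\sum_{i\ge3}\lambda a_i<d-1.$$

Conversely, if $1\le\lambda<d-1$, take $a_1=a_2=1/(2d-2)$ and $a_i=1/(d-1)$ for $i\ge3$. ∎

For example, with $d$ cells of equal mass the possible frequencies are $1/(d+1)<\pi<1$. The slow phase is then $2/(d+2)\le\pi\le1/2$.

**Theorem 3.7.** *Let $\hat g$ minimize $n^{-1}\sum_k\ell_g(X_k,X_k',Y_k)$ over $\mathcal G_n$ to within $1/n$. If $n\ge2$, $(\lambda,a)\in\Lambda_\kappa$ and $\gamma>0$, then*

$$\sup_{P\in\mathcal P(\lambda,a)}\mathbb E\,\mathcal L(\hat g)\le C\gamma^{-2\tau}\,n^{-\frac{\alpha}{\alpha+K-1}}\log^3n .$$

The class $\mathcal G_n$ does not depend on $\tau$, $\lambda$, $a$ or $P$.

## 4 Proof Outline

In this section $(\lambda,a)\in\Lambda_\kappa$ and $P\in\mathcal P(\lambda,a)$.

### 4.1 Learning Algorithm

The estimator in Theorem 3.5 compares two partitions only away from the boundaries of both, which avoids discretization bias. Making this comparison at every scale gives adaptation to $\tau$ and $\gamma$.

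**Lemma 4.1.** *There is a constant $A_0$, depending only on $\mathcal Z$, with the following property. For each $\varepsilon\in(0,1]$, one can assign to every $z\in\mathcal Z$ a map $[z]_\varepsilon:\mathcal X\to[d]\cup\{*\}$, called its bracket, such that:*

- *$[z]_\varepsilon=z$ wherever $[z]_\varepsilon\ne*$, and $\mu([z]_\varepsilon=*)\le\varepsilon$;*
- *the set $\mathcal B_\varepsilon=\{[z]_\varepsilon:z\in\mathcal Z\}$ has at most $\exp(A_0\varepsilon^{-\zeta})$ elements.*

A *scale* is a power of two in $[1/n,1]$. Put $L_\varepsilon=A_0\varepsilon^{-\zeta}+2\log n$. For $\beta,\beta'\in\mathcal B_\varepsilon$, let $G$ be the set on which neither bracket equals $*$, and put

$$T_{\beta,\beta'}=(D_\beta-D_{\beta'})\,\mathbf 1_{G\times G}.$$

**Definition 4.2.** The bracket $\beta'$ *refutes* $\beta$ if

$$\sum_{k=1}^nY_kT_{\beta,\beta'}(X_k,X_k')>\Big(2L_\varepsilon\sum_{k=1}^n|T_{\beta,\beta'}(X_k,X_k')|\Big)^{1/2}.$$

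A labeling $z\in\mathcal Z$ is *admissible* if, at every scale $\varepsilon$, no element of $\mathcal B_\varepsilon$ refutes $[z]_\varepsilon$.

Admissibility depends only on the list of brackets of $z$, and there are finitely many such lists. Fix in advance one representative labeling for each list, and order the representatives. The estimator $\hat z$ is the first admissible representative, or the first representative if none is admissible.

### 4.2 Proof Strategy

The transition points come from the next lemma. Put $\Theta=\max\{\theta,d\}$, so that $|r-\lambda|\le\Theta$. For a Borel set $F\subset\mathcal X$, define

$$m_j(x;F)=\int_{F\cap\mathcal K_j}|r(x,x')-\lambda|\,P_X(dx'),\qquad m_j(x)=m_j(x;\mathcal X).$$

**Lemma 4.3** (Row sums). *The following hold for almost every $x\in\mathcal K_i$ and every $F$.*

1. *If $\lambda<1$, then $m_i(x;F)\ge\gamma-\Theta P_X(F^c)$.*
2. *If $\lambda(a_1+a_2)>1$, then $m_j(x;F)\ge\gamma-\Theta P_X(F^c)$ for every $j\ne i$.*

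*Proof.* By (A4), the function $r(x,\cdot)-\lambda$ is nonnegative on $\mathcal K_i$ and negative elsewhere. Hence (2) gives

$$m_i(x)-\sum_{j\ne i}m_j(x)=1-\lambda .$$

Since $r\ge0$, it also gives, for $j\ne i$,

$$m_i(x)-m_j(x)=\int_{\mathcal K_i\cup\mathcal K_j}(r(x,\cdot)-\lambda)\,dP_X\le1-\lambda(a_i+a_j).$$

Thus $m_i(x)\ge1-\lambda$ and $m_j(x)\ge\lambda(a_1+a_2)-1$. Removing $F^c$ costs at most $\Theta P_X(F^c)$. ∎

When $\lambda<1$, every point is attracted to its own cell. When $\lambda(a_1+a_2)>1$, every point is repelled by each other cell. The second part does not use the bound $r\le\theta$, because $0\le r<\lambda\le d$ between different cells.

To use these margins, we need a large set $F$ on which a candidate is nearly correct. The noise condition provides one. It implies

$$W(S)\ge c_1\,\nu(S)^\tau\quad\text{for every Borel set }S\subset\mathcal X^2,\tag{3}$$

with a constant $c_1>0$. Indeed, for $\tau>1$ choose $t$ with $\theta t^{1/(\tau-1)}=P_{X,X'}(S)/2$. Then $W(S)\ge tP_{X,X'}(S)/2$, and $P_{X,X'}\ge(1-\pi)\nu$. The case $\tau=1$ is immediate.

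The next lemma passes from pairs to points without localization. Write $H_g=|D_g-D_{z^*}|$.

**Lemma 4.4** (Alignment). *For every measurable $g:\mathcal X\to\Delta$ and $t\in[0,1/4]$, there is a permutation $\sigma$ such that*

$$P_X\{x:1-g_{\sigma(z^*(x))}(x)>2t\}\le2\kappa^{-2}\,\nu(H_g>t^2).$$

### 4.3 General Estimation Bounds

For $z\in\mathcal Z$, let $G_\varepsilon(z)$ be the set on which neither $[z]_\varepsilon$ nor $[z^*]_\varepsilon$ equals $*$. Put

$$S_\varepsilon(z)=\{D_z\ne D_{z^*}\}\cap\big(G_\varepsilon(z)\times G_\varepsilon(z)\big).$$

The upper bound in Theorem 3.5 comes from comparing two estimates of $W(S_\varepsilon(z))$.

**Lemma 4.5** (Separation). *Let $\delta=\operatorname{dist}(z)$ and $0<\varepsilon\le\kappa^2\delta/(16\theta)$. Then $W(S_\varepsilon(z))\ge c\delta^\tau$. If $\delta\le\gamma/(4\Theta)$ or $\tau\le2$, then also $W(S_\varepsilon(z))\ge c\gamma\delta$.*

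**Lemma 4.6** (Testing). *With probability at least $1-3/n$, the labeling $z^*$ is admissible, and every admissible $z$ satisfies*

$$n\,W(S_\varepsilon(z))^2\le128\operatorname{dist}(z)\,L_\varepsilon\quad\text{at every scale }\varepsilon.\tag{4}$$

For the hinge loss, (A4) gives the excess risk

$$\mathcal E(g):=\mathbb E[\ell_g-\ell_{z^*}]=2\int H_g\,dW.\tag{5}$$

The standard consequence of the noise condition bounds errors by $\mathcal E(g)^{1/\tau}$ (Lecué, 2007). A positive gap makes the dependence linear.

**Theorem 4.7.** *If $\gamma>0$, every measurable $g:\mathcal X\to\Delta$ satisfies*

$$\tfrac1{32}\,\mathbb E(\ell_g-\ell_{z^*})^2\le\mathcal L(g)\le C\gamma^{-\tau}\mathcal E(g).$$

Theorem 3.7 follows from this inequality and Lemma 2.3.

## 5 Discussion

**Reduction to supervised learning.** In the fast phases, a rough pilot partition turns pairs into ordinary labeled examples with a uniform margin. The next statement uses neither (A2) nor the smoothness of the cells.

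**Proposition 5.1.** *Let $\gamma>0$, and let $\tilde z$ be a fixed labeling with $P_X(\tilde z\ne z^*)\le\gamma/(4\Theta)$. Given $(X,X',Y)$, draw a label $Z\in[d]$ with*

$$\mathbb P(Z=j\mid X,X',Y)=\frac1d+\frac{Y}{d-1}\Big(\mathbf 1\{\tilde z(X')=j\}-\frac1d\Big).$$

*Then, for almost every $x\in\mathcal K_i$ and all $j\ne i$,*

$$\mathbb P(Z=i\mid X=x)-\mathbb P(Z=j\mid X=x)\ge\frac{\pi\gamma}{2(d-1)}.$$

*Proof.* The displayed probabilities are nonnegative and sum to one. The difference equals

$$\frac{\pi}{d-1}\int(r(x,\cdot)-\lambda)\big(\mathbf 1\{\tilde z=i\}-\mathbf 1\{\tilde z=j\}\big)\,dP_X .$$

With $z^*$ in place of $\tilde z$, the integral is $m_i(x)+m_j(x)\ge\gamma$. The replacement changes it by at most $2\Theta P_X(\tilde z\ne z^*)\le\gamma/2$. ∎

The accuracy required of the pilot does not depend on $n$. Once a pilot is available, any multiclass method for Massart noise applies to fresh pairs.

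**The exceptional window.** The margin in Lemma 4.3 can be carried entirely by a set of mass of order $\gamma$. Such a set can attract itself strongly while its membership remains ambiguous.

**Proposition 5.2.** *If $\theta\ge\theta_0$, $(\lambda,a)\in\Lambda_\kappa$ and $0\le1-\lambda\le c\,\delta_n^{1+\zeta}$, then $\mathcal M_n(\lambda,a)\asymp\delta_n$.*

For $\gamma\asymp\delta_n^{1+\zeta}$, we have $(n\gamma^2)^{-1/(1+\zeta)}\asymp\delta_n^{(2\tau-3-\zeta)/(1+\zeta)}$. When $\tau>2+\zeta$, this is smaller than $\delta_n$ by a power of $n$. Some exception in Theorem 3.5(i) is therefore necessary.

**The boundedness assumption.** Under the density bound of WK, the slow rate still holds exactly when $\gamma=0$, for fixed parameters and $\tau>1$.

**Proposition 5.3.** *Replace $r\le\theta$ by $q\le\theta$ in (A3). Then Theorem 3.5(ii) still holds. If $\lambda\ge1$, so do Theorem 3.5(i) and Theorem 3.7. If $\lambda<1$, then*

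$$\sup_P\mathbb E\,\mathcal L(\hat z)\le C_\gamma\Big(n^{-\frac1{1+\zeta}}+n^{-\frac1{2\tau-1+\zeta/2}}\Big),$$

*where $C_\gamma$ may also depend on $\gamma$.*

## 6 Related Literature

### 6.1 Related Work on Learnability of Smooth Boundaries

The table lists rates for the misclassified mass or the $L^2$-risk.

| Reference | Data | Result | Rate |
|---|---|---|---|
| Mammen and Tsybakov (1999); Tsybakov (2004) | labels | classical minimax exponent | $n^{-1/(2\tau-1+\zeta)}$ |
| Kim et al. (2021) | labels | hinge loss, networks | $n^{-1/(2\tau-1+\tau\zeta)}$, up to logarithms |
| WK, Theorem 3.10 | pairs | hinge loss, localized networks, ordered cells | $n^{-1/(2\tau-1+\tau\zeta)}$, up to logarithms |
| Corollary 3.6, $\gamma=0$ | pairs | minimax | $n^{-1/(2\tau-1+\zeta)}$ |
| Corollary 3.6, $\gamma>0$ | pairs | minimax | $n^{-1/(1+\zeta)}$ |
| Theorem 3.7, $\gamma>0$ | pairs | hinge loss, whole network class | $n^{-1/(1+\zeta)}\log^3n$ |

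Hu et al. (2022) improve the supervised network rate under a stronger, localized noise assumption. The term $(n\gamma^2)^{-1/(1+\zeta)}$ corresponds to the bounds of Massart and Nédélec (2006) for an assumed margin $\gamma$. Both exponents in Corollary 3.6 are thus classical. The new point is that label balance selects between them, at explicit thresholds, within one noise class.

Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983), and bracketing nets for classification appear in Audibert (2004). Our lower bound uses Assouad's method with the usual bump perturbations, as does that of WK. The additional work is to make the perturbed kernels doubly stochastic with nearly ambiguous rows.

### 6.2 Related Work on Pairwise Binary Classification

The conclusion of Lemma 4.3 resembles the average attraction property of Balcan et al. (2008). Clémençon et al. (2008) and Vogel et al. (2018) obtain fast rates for $U$-statistics under noise conditions that hold separately for each point. These works assume a pointwise property, whereas here it is forced by (1).

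Bao et al. (2022) need unequal class priors to recover the order of two classes. That condition concerns the cell masses and is different from balance of the pair labels. The use of a pilot in Proposition 5.1 follows the refinement idea in community detection (Gao et al., 2017).

For hard partitions, minimizing (5) is a population form of modularity maximization with resolution $\lambda$ (Reichardt and Bornholdt, 2006; Veldt et al., 2018). At $\lambda=1$, the first identity in the proof of Lemma 4.3 is the familiar fact that the rows of the modularity matrix sum to zero (Newman, 2006).

## 7 Conclusion

In the pairwise model (1), the noise exponent slows boundary estimation exactly when $1\le\lambda\le1/(a_1+a_2)$. Elsewhere the marginal constraint supplies a margin at every point, and hinge-loss minimization benefits from it automatically.

Two cases remain open. The first is the exact rate throughout the window $\delta_n^{\tau-1}<\gamma<C\delta_n$ when $\tau>2$. The second is the exact rate in Proposition 5.3 when $\lambda<1$ and $\tau>1+\zeta/4$. We make no claim of computational efficiency for either estimator.

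## Appendix A. Proofs

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\xi_1,\dots,\xi_n$ are i.i.d. with variance at most $V$ and $|\xi_k-\mathbb E\xi_k|\le u$, then

$$\mathbb P\Big(\sum_k(\xi_k-\mathbb E\xi_k)>\sqrt{2nVL}+uL/3\Big)\le e^{-L}.$$

We also use the following identity, valid when $x$ and $x'$ lie in different cells:

$$H_g(x,x')=\tfrac12\big(1-\|g(x)\|^2\big)+\tfrac12\big(1-\|g(x')\|^2\big)+\langle g(x),g(x')\rangle.\tag{6}$$

All three terms on the right are nonnegative.

### A.1 Proof of Lemma 4.1

The ball $\mathcal C_R^\alpha$ has a supremum-norm net of radius $\varepsilon/(2E)$ and log-cardinality $O(\varepsilon^{-\zeta})$ (Kolmogorov and Tikhomirov, 1959). Fix a representation of $z$, and let $\tilde h_l$ be a net point for $h_l$.

Set $[z]_\varepsilon(x)=*$ if $|x_{j_l}-\tilde h_l(x_{\setminus j_l})|\le\varepsilon/(2E)$ for some $l$. Otherwise set $[z]_\varepsilon(x)=z(x)$. The first set has measure at most $\varepsilon$. Outside it, $z$ is determined by $\Phi$, the $j_l$ and the $\tilde h_l$. Counting these choices proves the lemma. ∎

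### A.2 Proof of Lemma 4.4

Let $u=\nu(H_g>t^2)$. We may assume $u<\kappa^2/2$. Draw independent points $\xi_i\sim P_X(\cdot\mid\mathcal K_i)$ for $i\in[d]$.

The probability that $H_g(\xi_i,\xi_j)>t^2$ for some $i\ne j$ is at most $u/\kappa^2<1/2$. The expectation of $P_X\{x:H_g(x,\xi_{z^*(x)})>t^2\}$ is at most $u/\kappa$. By Markov's inequality, we can fix the $\xi_i$ so that

$$H_g(\xi_i,\xi_j)\le t^2\ \ (i\ne j),\qquad P_X\{x:H_g(x,\xi_{z^*(x)})>t^2\}\le2u/\kappa .$$

Let $\sigma(i)$ index a largest coordinate of $g(\xi_i)$. By (6),

$$g_{\sigma(i)}(\xi_i)\ge\|g(\xi_i)\|^2\ge1-2t^2,\qquad\langle g(\xi_i),g(\xi_j)\rangle\le t^2\ \ (i\ne j).$$

Since $(1-2t^2)^2>t^2$, the map $\sigma$ is a permutation. Finally, if $x\in\mathcal K_i$ and $H_g(x,\xi_i)\le t^2$, then $\|g(x)-g(\xi_i)\|\le\sqrt2\,t$. Hence $1-g_{\sigma(i)}(x)\le2t^2+\sqrt2\,t\le2t$. ∎

### A.3 Proof of Lemma 4.5

Write $G=G_\varepsilon(z)$ and $S=S_\varepsilon(z)$. Then $P_X(G^c)\le2\theta\varepsilon\le\kappa^2\delta/8$. Lemma 4.4 with $t=0$ gives $\nu(D_z\ne D_{z^*})\ge\kappa^2\delta/2$. Therefore $\nu(S)\ge\kappa^2\delta/4$, and (3) gives $W(S)\ge c\delta^\tau$.

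Suppose that $\delta\le\gamma/(4\Theta)$. Keeping $G$ fixed, permute the labels of $z$ so that $A=\{z\ne z^*\}$ has mass $\delta$. Put $F=G\setminus A$. Then $P_X(F^c)\le2\delta$ and $P_X(A\cap G)\ge\delta/2$.

Let $x\in A\cap G$, with $z^*(x)=i$ and $z(x)=j$. Every $x'\in F\cap(\mathcal K_i\cup\mathcal K_j)$ satisfies $(x,x')\in S$. Whichever part of Lemma 4.3 applies, we have $m_i(x;F)+m_j(x;F)\ge\gamma/2$ for almost every such $x$. Integrating over $x$ gives $W(S)\ge\pi\gamma\delta/4$.

If instead $\delta>\gamma/(4\Theta)$ and $\tau\le2$, then $\delta^\tau\ge\delta^2\ge\gamma\delta/(4\Theta)$, so the first bound suffices. ∎

### A.4 Proof of Lemma 4.6

Fix a scale $\varepsilon$ and a bracket $\beta\in\mathcal B_\varepsilon$. Write $\beta^*=[z^*]_\varepsilon$, $L=L_\varepsilon$, $T=T_{\beta,\beta^*}$ and $T_k=T(X_k,X_k')$. By (A4), $T\cdot(2\eta-1)\ge0$.

Given the covariates, the variables $-Y_kT_k$ are independent and have nonpositive means. By Hoeffding's inequality, $\beta$ refutes $\beta^*$ with probability at most $e^{-L}$.

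Put $w=\mathbb E[Y_1T_1]=W(T\ne0)$ and $V=\mathbb E|T_1|$. By Bernstein's inequality, each of the following fails with probability at most $e^{-L}$:

$$\sum_kY_kT_k\ge nw-\sqrt{2nVL}-\tfrac23L,\qquad\sum_k|T_k|\le2nV+L.$$

There are at most $n$ scales, and $|\mathcal B_\varepsilon|e^{-L_\varepsilon}\le n^{-2}$. With probability at least $1-3/n$, all three conclusions therefore hold for all $\varepsilon$ and $\beta$. On this event, $z^*$ is admissible.

Let $z$ be admissible, and take $\beta=[z]_\varepsilon$. Then $w=W(S_\varepsilon(z))$ and $w\le V\le2\operatorname{dist}(z)$. Since $\beta^*$ does not refute $\beta$,

$$nw\le\sqrt{2nVL}+\tfrac23L+\sqrt{2L(2nV+L)}\le4\sqrt{nVL}+3L.$$

Thus $nw^2\le64VL$ or $nw\le6L$. Either inequality implies (4). ∎

### A.5 Proof of Theorem 3.5(i)

The complement of the event in Lemma 4.6 contributes at most $6/n$ to the risk. Work on that event, and let $\delta=\operatorname{dist}(\hat z)$.

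Since $\psi_n(\gamma)\ge1/n$, we may assume $\kappa^2\delta/(16\theta)\ge2/n$. Let $\varepsilon$ be the largest power of two not exceeding $\kappa^2\delta/(16\theta)$. It is a scale. Lemma 4.5 and (4) give

$$n\delta^{2\tau-1}\le C(\delta^{-\zeta}+\log n).$$

If $\delta\ge\delta_n$, the right side is at most $C\delta_n^{-\zeta}=Cn\delta_n^{2\tau-1}$. Hence $\delta\le C\delta_n$ in all cases. This proves the first claim, and also the second when $\gamma\le\delta_n^{\tau-1}$. It further shows that $\log n\le C\delta^{-\zeta}$.

Now suppose that $\tau\le2$, or that $\gamma\ge C\delta_n$ with $C$ large enough to ensure $\delta\le\gamma/(4\Theta)$. The second bound in Lemma 4.5 and (4) give $n\gamma^2\delta\le C\delta^{-\zeta}$. Hence $\delta\le C(n\gamma^2)^{-1/(1+\zeta)}$. ∎

### A.6 Proof of Theorem 3.5(ii)

Write $\psi=\psi_n(\gamma)\le1$, and set

$$N=2\lceil\psi^{-1/\alpha}\rceil,\qquad s=\min\big\{1,\ \max\{\psi^{\tau-1},\,\gamma/\kappa^2\}\big\}.$$

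All the distributions below have $P_X=\mu$.

**Step 1 (Partitions).** Fix a smooth $\varphi\ge0$ with compact support in $(0,1)^{K-1}$ and integral one. Divide $[0,1]^{K-1}$ into $N^{K-1}$ equal cubes. Index them by $(l,k)\in[M]\times\{0,1\}$, where $M=N^{K-1}/2$. For the cube with lower corner $y_{l,k}$, let

$$\varphi_{l,k}(y)=c_0N^{-\alpha}\varphi\big(N(y-y_{l,k})\big),$$

where $c_0>0$ is a small constant. Each bump has integral $v=c_0N^{-\alpha(1+\zeta)}\le c_0\psi^{1+\zeta}$. Put $b=Mv=c_0N^{-\alpha}/2$, so that $c\psi\le b\le\psi$.

For $\omega\in\{0,1\}^M$, let

$$h_\omega=a_1-b+\sum_l\varphi_{l,\omega_l}.$$

Define $z_\omega$ by cutting $\mathcal X$ in the last coordinate at the heights

$$h_\omega,\quad a_1+a_2,\quad\dots,\quad a_1+\dots+a_{d-1},$$

and numbering the cells from the bottom. When $d=2$, only the first cut is made.

The bumps have disjoint supports, so the Hölder norm of their sum is $O(c_0)$ uniformly in $N$ and $\omega$. Since $a_1\le1/2$, we can fix $c_0\le\kappa^6/16$ so that

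$$h_\omega\in\mathcal C_R^\alpha,\qquad 0<h_\omega<a_1+a_2,\qquad b\le\kappa^2/4.$$

Then $z_\omega\in\mathcal Z$, and its cells have masses exactly $a_1,\dots,a_d$.

Define

$$B_{l,k}=\{x:a_1-b\le x_K<a_1-b+\varphi_{l,k}(x_{\setminus K})\},\qquad B_l=B_{l,0}\cup B_{l,1},\qquad B=\bigcup_lB_l.$$

For every $\omega$, the set $B$ meets each of the first two cells in mass $b$. The sets $U_i=\{z_\omega=i\}\setminus B$ do not depend on $\omega$, and $\kappa/2\le\mu(U_i)\le a_i$.

**Step 2 (Nearly ambiguous rows).** Let $m=a_1+a_2$, and let $\bar\lambda$ be the point of $[1,1/m]$ nearest to $\lambda$. Then $|\bar\lambda-\lambda|\le\gamma/(2\kappa)$. If $d\ge3$, put $\lambda'=(1-m\bar\lambda)/(1-m)\in[0,1]$. For $i\in\{1,2\}$, define symmetric entries

$$\rho_{ii}=(1-s)\bar\lambda+\frac{s}{a_i},\qquad\rho_{12}=\rho_{21}=(1-s)\bar\lambda,\qquad\rho_{ij}=\rho_{ji}=(1-s)\lambda'\quad(j\ge3).$$

They lie in $[0,1/\kappa]$, and $\sum_j\rho_{ij}a_j=1$ for $i\in\{1,2\}$. We claim that

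$$\rho_{ii}\ge\lambda+\kappa s/2,\qquad\rho_{ij}\le\lambda-\kappa s/2\quad(j\ne i).\tag{7}$$

If $s=1$, this follows from $\kappa\le\lambda\le(1-\kappa)/a_d$. If $s<1$, then $s\ge\gamma/\kappa^2$, so $|\bar\lambda-\lambda|\le\kappa s/2$. The claim then follows from

$$\rho_{ii}-\bar\lambda\ge s(1/a_i-1/m)\ge\kappa s,\qquad\rho_{ij}\le(1-s)\bar\lambda\le\bar\lambda-s.$$

**Step 3 (Distributions).** Put $\rho_i=\big(1-b(\rho_{i1}+\rho_{i2})\big)/\mu(U_i)$ for $i\in[d]$. Then

$$\lambda+\kappa/2\le(1-\kappa/2)/a_i\le\rho_i\le2/\kappa .$$

Define

$$r_\omega(x,x')=\begin{cases}\rho_{z_\omega(x)z_\omega(x')}&\text{if }x\in B\text{ or }x'\in B,\\ \rho_i&\text{if }x,x'\in U_i,\\ 0&\text{otherwise.}\end{cases}$$

This kernel is symmetric, takes values in $[0,2/\kappa]$, and has all row integrals equal to one. Let $P_\omega$ be the distribution (1) with $q=r_\omega$, $p=1$ and $\pi=1/(1+\lambda)$. Conditions (A1) and (A4) hold, and (A3) holds if $\theta\ge2/\kappa$.

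For (A2), put $c_*=\kappa^2/6$ and note that $r_\omega+\lambda\le3/\kappa$. By (2) and (7), we have $|2\eta-1|\ge c_*s$ on pairs meeting $B$. On all other pairs, $|2\eta-1|\ge c_*$.

If $\tau=1$, then $s=1$, and (A2) holds for $\theta\ge1/c_*$. If $\tau>1$, the pairs meeting $B$ have probability at most $4b\le4\psi\le4s^{1/(\tau-1)}$. Hence (A2) holds for $\theta\ge4c_*^{-1/(\tau-1)}$. Take $\theta_0$ to be the maximum of the relevant bound and $2/\kappa+1$. Then $P_\omega\in\mathcal P(\lambda,a)$.

**Step 4 (Indistinguishability).** Let $\omega$ and $\omega'$ differ only in coordinate $l$. The two kernels can differ only on pairs that meet $B_l$ and have both labels in $\{1,2\}$. These pairs have measure at most $4v$.

Where the kernels differ, they differ by at most $s/\kappa$, and one of the two values is a diagonal entry $\rho_{ii}\ge1$. The squared Hellinger distance therefore satisfies

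$$\mathsf H^2(P_\omega,P_{\omega'})=\pi\iint\big(\sqrt{r_\omega}-\sqrt{r_{\omega'}}\big)^2\,d\mu\,d\mu\le4vs^2/\kappa^2.$$

By the definition of $\psi$,

$$nvs^2\le c_0\max\{n\psi^{2\tau-1+\zeta},\ n\gamma^2\psi^{1+\zeta}/\kappa^4\}\le c_0/\kappa^4.$$

It follows that $\mathrm{TV}(P_\omega^{\otimes n},P_{\omega'}^{\otimes n})\le(n\mathsf H^2)^{1/2}\le1/2$.

**Step 5 (Removing the permutation).** Given an estimator $\hat g$, let $\hat\sigma$ minimize $\sum_i\int_{U_i}\|\hat g-e_{\sigma(i)}\|^2d\mu$. This rule does not depend on $\omega$. Let $\sigma_\omega$ attain the minimum in $\mathcal L(\hat g)$ under $P_\omega$. If $\hat\sigma\ne\sigma_\omega$, then

$$\kappa\le\sum_i\int_{U_i}\|e_{\hat\sigma(i)}-e_{\sigma_\omega(i)}\|^2d\mu\le4\mathcal L(\hat g).$$

Squared distances in $\Delta$ are at most 2. In either case, the estimator $\tilde g$ with coordinates $\tilde g_i=\hat g_{\hat\sigma(i)}$ therefore satisfies

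$$\int\|\tilde g-e_{z_\omega}\|^2d\mu\le(8/\kappa)\,\mathcal L(\hat g).$$

For neighbors $\omega,\omega'$ as in Step 4,

$$\int_{B_l}\|\tilde g-e_{z_\omega}\|^2d\mu+\int_{B_l}\|\tilde g-e_{z_{\omega'}}\|^2d\mu\ge2v.$$

The expectations of these two terms, under $P_\omega$ and $P_{\omega'}$ respectively, sum to at least $2v(1-\mathrm{TV})\ge v$. Averaging over $\omega$ and summing over $l$ gives

$$2^{-M}\sum_\omega\mathbb E_\omega\int\|\tilde g-e_{z_\omega}\|^2d\mu\ge Mv/2=b/2.$$

Hence $\mathcal M_n(\lambda,a)\ge\kappa b/16\ge c\psi$. ∎

### A.7 Proof of Theorem 4.7

The simplex has diameter $\sqrt2$. For every permutation $\sigma$, this gives

$$H_g(x,x')\le\sqrt2\,\big(\|g(x)-e_{\sigma(z^*(x))}\|+\|g(x')-e_{\sigma(z^*(x'))}\|\big).\tag{8}$$

The first inequality follows, because $|\ell_g-\ell_{z^*}|=2H_g$ and both covariates have law $P_X$.

For the second inequality, put $u=\kappa^2\gamma/(4\Theta)$ and define $t\ge0$ by $t^2=\mathcal E(g)/(c_1u^\tau)$. If $t>1/4$, then $\mathcal E(g)\ge c\gamma^\tau$, and the bound $\mathcal L(g)\le2$ suffices.

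Otherwise, (3) and (5) give $\nu(H_g>t^2)\le u$. This includes the case $t=0$, in which $W(H_g>0)=0$. Permute the coordinates of $g$ according to Lemma 4.4, and put

$$f(x)=1-g_{z^*(x)}(x),\qquad F=\{f\le2t\}.$$

Then $P_X(F^c)\le\gamma/(2\Theta)$ and $\mathcal L(g)\le2\int f^2dP_X$.

*Case $\lambda<1$.* Let $x\in\mathcal K_i$ satisfy $f(x)\ge4t$, and let $x'\in F\cap\mathcal K_i$. Then

$$H_g(x,x')\ge\tfrac12\big(f(x)-f(x')\big)^2\ge f(x)^2/8.$$

By (5) and the first part of Lemma 4.3,

$$\mathcal E(g)\ge\frac{\pi\gamma}{8}\int_{\{f\ge4t\}}f^2\,dP_X.$$

Therefore $\int f^2dP_X\le16t^2+8\mathcal E(g)/(\pi\gamma)\le C\gamma^{-\tau}\mathcal E(g)$.

*Case $\lambda(a_1+a_2)>1$.* Let $x\in\mathcal K_i$, $j\ne i$ and $x'\in F\cap\mathcal K_j$. By (6),

$$H_g(x,x')\ge g_j(x)g_j(x')\ge g_j(x)/2.$$

Apply the second part of Lemma 4.3 and sum over $j\ne i$. This gives

$$\mathcal E(g)\ge\frac{\pi\gamma}{2}\int f\,dP_X\ge\frac{\pi\gamma}{2}\int f^2\,dP_X.\qquad∎$$

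### A.8 Proof of Theorem 3.7

Let $g^\circ\in\mathcal G_n$ approximate $z^*$ as in Lemma 2.3. By (8) and $p\le\theta$, we have $\mathcal E(g^\circ)\le C\varepsilon_n$. Let $\mathcal N$ consist of $g^\circ$ and the networks indexing the net in Lemma 2.3. Put

$$L=\log(2n|\mathcal N|)\le C\varepsilon_n^{-\zeta}\log^3n .$$

Let $\widehat{\mathcal E}(g)$ be the sample mean of $\ell_g-\ell_{z^*}$. These variables are bounded by 2 in absolute value. By Theorem 4.7, their second moments are at most $C\gamma^{-\tau}\mathcal E(g)$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,

$$|\widehat{\mathcal E}(g)-\mathcal E(g)|\le\tfrac12\mathcal E(g)+C\gamma^{-\tau}L/n\quad\text{for all }g\in\mathcal N.$$

Choose $g'\in\mathcal N$ with $\|\ell_{g'}-\ell_{\hat g}\|_\infty\le1/n$. Then $\widehat{\mathcal E}(g')\le\widehat{\mathcal E}(g^\circ)+2/n$. On the event above,

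$$\mathcal E(\hat g)\le\mathcal E(g')+1/n\le3\mathcal E(g^\circ)+C\gamma^{-\tau}L/n\le C\gamma^{-\tau}\varepsilon_n\log^3n .$$

Theorem 4.7 converts this into the stated bound on $\mathcal L(\hat g)$. The complementary event contributes at most $2/n$. ∎

### A.9 Proof of Proposition 5.2

The upper bound is Theorem 3.5(i). For the lower bound, carry out the construction of A.6 for the pair $(1,a)$, which belongs to $\Lambda_\kappa$. There $\psi=\delta_n$ and $v\ge c\delta_n^{1+\zeta}$, so we may assume $\gamma=1-\lambda\le v$.

Let $U$ range over the sets $U_i$ and $B_{l,k}$, which partition $\mathcal X$. Define

$$J=\sum_U\frac{\mathbf 1_{U\times U}}{\mu(U)},\qquad\tilde r_\omega=\lambda r_\omega+\gamma J.$$

The kernel $J$ is doubly stochastic and does not depend on $\omega$. It vanishes between different cells of every $z_\omega$, and $\gamma J\le1$. Thus $\tilde r_\omega$ is doubly stochastic and bounded by $2/\kappa+1$.

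We have $\tilde r_\omega/\lambda\ge r_\omega$ within cells and $\tilde r_\omega/\lambda=r_\omega$ between cells. By (2), the distribution with kernel $\tilde r_\omega$ and ratio $\lambda$ satisfies (A4), and its margin $|2\eta-1|$ is at least that of $P_\omega$. Pairs meeting $B$ still have probability at most $4b$, so (A2) holds as before.

Finally,

$$\big|\sqrt{\tilde r_\omega}-\sqrt{\tilde r_{\omega'}}\big|\le\big|\sqrt{r_\omega}-\sqrt{r_{\omega'}}\big|.$$

Steps 4 and 5 therefore give the lower bound $c\delta_n$. ∎

### A.10 Proof of Proposition 5.3

The construction in A.6 has $q=r$, so the lower bound is unchanged. In the upper bounds, the condition $r\le\theta$ was used only to remove $F^c$ in the first part of Lemma 4.3. This proves the claims for $\lambda\ge1$.

Let $\lambda<1$, and allow constants to depend on $\gamma$. Work on the event of Lemma 4.6. The bound $\delta=\operatorname{dist}(\hat z)\le C\delta_n$ from A.5 still holds, so $\log n\le C\delta^{-\zeta/2}$.

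We may assume $\gamma\delta/(32\theta)\ge2/n$. Let $\varepsilon$ and $\varepsilon'$ be the largest powers of two with

$$\varepsilon\le\gamma\delta/(32\theta),\qquad\varepsilon'^2\le\gamma\delta/(32\theta).$$

Both are scales. Put $G=G_\varepsilon(\hat z)$ and $G'=G_{\varepsilon'}(\hat z)$. Permute the labels of $\hat z$ so that $A=\{\hat z\ne z^*\}$ has mass $\delta$. For large $n$, we have $P_X(A\cup G'^c)\le\kappa/2$; smaller $n$ are absorbed in the constant.

*Case $P_X(A\cap G')\ge\gamma\delta/8$.* The set $S_{\varepsilon'}(\hat z)$ contains every pair $(x,x')$ with $x\in A\cap G'$, $x'\in G'\setminus A$ and $z^*(x)=z^*(x')$. Its $\nu$-measure is therefore at least $\kappa\gamma\delta/16$. Applying (3), and (4) at scale $\varepsilon'$, gives

$$n\delta^{2\tau-1}\le C\delta^{-\zeta/2}.$$

*Case $P_X(A\cap G')<\gamma\delta/8$.* Let $Q$ be the measure with density $q$. Since $q\le\theta$ and $\mu(G'^c)\le2\varepsilon'$,

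$$Q(A\times A)\le2P_X(A\cap G')+4\theta\varepsilon'^2\le\tfrac38\gamma\delta,\qquad Q\big((G\times G)^c\big)\le4\theta\varepsilon\le\tfrac18\gamma\delta.$$

Consider the pairs with $x\in A$ and $z^*(x')=z^*(x)$. On them $0\le r-\lambda\le r$. By Lemma 4.3 with $F=\mathcal X$, the integral of $r-\lambda$ over them is at least $\gamma\delta$. Every such pair in $(G\times G)\setminus(A\times A)$ belongs to $S_\varepsilon(\hat z)$. Hence $W(S_\varepsilon(\hat z))\ge\pi\gamma\delta/2$, and (4) gives

$$n\delta\le C\delta^{-\zeta}.$$

The two cases give the two terms in the stated bound. ∎
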